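\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Value of Non-Convex Uncertainty Sets\\in Data-Driven Two-Stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unsupervised deep learning produces non-convex uncertainty sets. A linear robust problem cannot tell such a set from its convex hull, but a two-stage problem can, and Goerigk and Kurtz suggested that learned sets have more to gain there. We quantify this gain for log-concave data in $\R^N$. For uncertain right-hand sides and additive mixed-integer recourse, every set of probability at least $2/3$ can be replaced by a convex set of probability $1-1/N$ which is at most $O(\log^9N)$ times as expensive, for all problems at once. A loss of order $\log N$ is unavoidable. For uncertain costs the largest possible gain is of order $N$. Both lower bounds are attained by small neural networks. Our main result is the geometric theorem behind the first bound: Talagrand's convexity problem, recently solved for the Gaussian measure, has a positive answer for every log-concave measure with polylogarithmically many summands. We also show that every point of a large convex set is, after a slight contraction, the exact average of polylogarithmically many points of the given set.
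\end{abstract}

\noindent\textbf{Keywords:} Two-stage robust optimization; data-driven optimization; log-concave measures; Minkowski sums

\section{Introduction}

Decisions often have to be made before demands or costs are known. Robust optimization protects them against all scenarios in an uncertainty set. If this set contains the future scenario with high probability, then every robust solution is feasible with at least that probability. Among the sets with this property, one looks for a set that makes protection cheap.

Many data-driven constructions return convex sets. They are based on hypothesis tests \cite{BGK18}, support vector clustering \cite{SHY17}, conformal calibration \cite{CZZ26} or fitted budgets \cite{FGZ26}. Non-convex sets arise from mixture models and have been used in adaptive problems \cite{NY17,ZDD26}. Goerigk and Kurtz \cite{GK20} obtain a much richer class from the deep one-class classifier of \cite{RVG18}. They observe that non-convexity has no effect on a single-stage linear problem. In a two-stage problem \cite{BGGN04} the convex hull is no longer equivalent, and they close by suggesting that learned sets can give larger improvements there.

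In this work we ask how large these improvements can be, whatever the architecture and the training method. For arbitrary distributions there is no bound. We therefore consider log-concave data, which includes Gaussian distributions and uniform distributions on polytopes. Together with mixtures, these are the data types generated in \cite{GK20}.

With integer recourse, solutions for different scenarios cannot be averaged, but they can often be added. This leads to a geometric question: if $U$ has large probability, how many summands are needed before $U+\dots+U$ contains a \emph{convex} set of large probability? Classical convexification results, such as the Shapley--Folkman theorem \cite{Sta69}, take effect only once the number of summands exceeds the dimension. Talagrand \cite{Tal95} asked whether a constant number suffices for the Gaussian measure. Song \cite{Son26} reformulated the question in terms of sums of Gaussian vectors, and Hua, Song and Tudose \cite{HST26} answered it affirmatively. Their argument uses the uniform log-concavity of the Gaussian measure, which a uniform distribution on a polytope does not have. We are not aware of an earlier polylogarithmic bound for general log-concave measures.

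Our proof approximates a target point by a sum of points of $U$, and then corrects the error repeatedly with points from smaller and smaller regions in which $U$ is still dense. The regions are supplied by Eldan's stochastic localization \cite{Eld13} and controlled by Klartag's Poincar\'e inequality \cite{Kla23}. At each scale we use the Gaussian theorem of \cite{HST26}, for which we include a short proof based on their idea.

\medskip
\noindent\textit{We obtain the following results for log-concave data in $\R^N$:}
\begin{itemize}
\item If the data is centered and $U$ has probability at least $2/3$, then a sum of $O(\log^9N)$ copies of $U$ contains a convex set of probability close to one (Theorem~\ref{thm:sums}).
\item If $U$ has probability $1-\eps$, there is a convex set of probability $1-4\eps$ whose points, contracted by $1-\gamma$, are exact averages of $O((\gamma\eps)^{-2}\log^9N)$ points of $U$ (Theorem~\ref{thm:averages}).
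\item For constraint uncertainty and additive recourse, the largest gain of a non-convex set over convex sets lies between $\Omega(\log N)$ and $O(\log^9N)$ (Theorems~\ref{thm:rhs} and~\ref{thm:lower}). In particular, the constant bound of the Gaussian case is false for log-concave measures.
\item For objective uncertainty the largest gain is $\Theta(N)$ (Theorem~\ref{thm:obj}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Throughout, $N\ge3$, all sets of scenarios are measurable, and $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $I$ for the identity matrix, $t_+=\max\{t,0\}$, and $G,G_1,G_2$ for standard Gaussian vectors, which need not be independent. The $q$-fold Minkowski sum of $U$ is
\[
U^{+q}:=\{c^1+\dots+c^q : c^1,\dots,c^q\in U\},
\]
while $\lambda U$ is a dilate. We write $Z\cx Z'$ if $\E\varphi(Z)\le\E\varphi(Z')$ for all convex $\varphi$. This order is preserved under sums of independent vectors. Finally, we fix
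\[
\rho:=1-1/e,\qquad \eta:=1/120,\qquad\text{so that }\rho+4\eta\le 2/3 .
\]

\subsection{Two-Stage Robust Optimization}

The scenario $c\in\R^N$ has distribution $\mu$ with mean $b$. We call $\mu(U)$ the \emph{coverage} of $U$. The sets of \cite{GK20} have the form $\{c:|f(c)-\bar c|\le R\}$ for a neural network $f$. They include all zero sets of ReLU networks with biases.

Under constraint uncertainty, the optimal value for the set $U$ is
\begin{equation}\label{eq:rhs}
V(U):=\inf_{x\in\mathcal X}\ \sup_{c\in U}\ \inf_{y\in\mathcal Y}\ \{d^\top x+g^\top y : Tx+Dy\ge h(c)\},
\end{equation}
where $h$ is affine and the matrices have entries of arbitrary sign. We call the problem \emph{additive} if $\mathcal X$ and $\mathcal Y$ are closed under addition, the costs are non-negative on them, and $h(b)\ge0$. The standard example is a mixed-integer program over $\Z_+^{k}\times\R_+^{l}$. Balance equations for deviations from the mean are allowed, as in a network where integer capacity modules are bought to route random imbalances.

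If $\mathcal Y$ is convex, then $V(\conv U)=V(U)$. With integer recourse this fails already on the line. The recourse cost
\begin{equation}\label{eq:dist}
\min\{w : w+z\ge c,\ w-z\ge -c,\ z\in\Z,\ w\ge0\}
\end{equation}
is the distance from $c$ to $\Z$. For small $s$ and $U=[-s,s]\cup\{1\}$ we get $V(U)=s$ and $V(\conv U)=1/2$. The relevant comparison is therefore between $U$ and the best convex set of at least the same coverage.

Under objective uncertainty we consider
\begin{equation}\label{eq:obj}
V^{\mathrm{obj}}(U):=\inf_{x\in\mathcal X}\ \sup_{c\in U}\ \inf_{y\in\mathcal Y(x)}\ d^\top x+c^\top y ,
\end{equation}
with $U\subseteq\R_+^N$, $\mathcal Y(x)\subseteq\R_+^N$ and $d^\top x\ge0$ on $\mathcal X$.

\subsection{Log-Concave Distributions}

A distribution is \emph{log-concave} if it has a density $e^{-\psi}$ with $\psi$ convex. It is \emph{$s$-uniformly log-concave} if $\psi(y)-s|y|^2/2$ is convex, and \emph{isotropic} if it has mean $0$ and covariance $I$. Affine isomorphisms and sums of independent vectors preserve log-concavity. For a log-concave vector $Y$ with covariance $\Sigma$ we use four known facts.

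\begin{enumerate}[(F1)]
\item Every closed halfspace containing $\E Y$ has probability at least $1/e$. If $Y$ is isotropic and $|v|=1$, the density of $v^\top Y$ is at most $1$. See \cite[Section~5]{LV07}.
\item If $\Prob(\|Y\|\le R)\ge2/3$ for some norm, then $\Prob(\|Y\|>tR)\le2^{-t/2}$ for $t\ge1$, and hence $\E\|Y\|\le4R$ \cite{Bor74}.
\item If $Y$ is $s$-uniformly log-concave, then $\Sigma\preceq I/s$ \cite{BL76}.
\item $\operatorname{Var}\varphi(Y)\le C\log N\,\|\Sigma\|_\op\,\E|\nabla\varphi(Y)|^2$ for smooth $\varphi$ \cite{Kla23}.
\end{enumerate}

We also use stochastic localization \cite{Eld13}, in the form of \cite{LV17}; see \cite{KL25} for an exposition. For a log-concave $\nu$, let $\nu_{t,\theta}$ be the probability measure proportional to $e^{\theta^\top y-t|y|^2/2}\,\nu(dy)$, and let $a(t,\theta)$ be its mean. For a Brownian motion $B$, solve $d\theta_t=a(t,\theta_t)\,dt+dB_t$ with $\theta_0=0$. The random measure $\nu_t:=\nu_{t,\theta_t}$ is $t$-uniformly log-concave. Denote its mean by $a_t$ and its covariance by $\Gamma_t$. Then $\nu_t(U)$ is a martingale for every $U$, the limit $a_\infty$ has law $\nu$, and
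\begin{equation}\label{eq:loc}
d\nu_t(U)=\Big(\int_U(y-a_t)\,d\nu_t\Big)^{\!\top}dB_t,\qquad
da_t=\Gamma_t\,dB_t,\qquad
d\Gamma_t=\sum_{k=1}^N H_{k,t}\,dB_{k,t}-\Gamma_t^2\,dt .
\end{equation}
Here $H_{k,t}=\int(y-a_t)_k\,(y-a_t)(y-a_t)^\top d\nu_t$. The next lemma goes back to an argument of Maurey; compare \cite{EL14,EM20,Son26}.

\begin{lemma}\label{lem:maurey}
Let $A_t$ be an adapted process of symmetric matrices with $\|A_t\|_\op\le\beta(t)$, where $\beta$ is deterministic and $\sigma^2:=\int_0^\infty\beta^2\in(0,\infty)$. Then
\[
\int_0^\infty A_t\,dB_t=\frac\sigma2(G_1+G_2)\cx\sigma G .
\]
In particular, a centered $s$-uniformly log-concave vector $Z$ satisfies $Z\cx G/\sqrt s$. If $s=1$, it can be written as $G_1+G_2$.
\end{lemma}
\begin{proof}
Take an independent Brownian motion $\tilde B$. Both martingales $\int A_t\,dB_t\pm\int(\beta(t)^2I-A_t^2)^{1/2}d\tilde B_t$ have quadratic variation $\beta(t)^2I\,dt$. Their limits are therefore of the form $\sigma G_1$ and $\sigma G_2$, and the domination follows by convexity. For the localization of $Z$ we have $\Gamma_t\preceq I/(s+t)$ by (F3). Choose $\beta(t)=1/(s+t)$ for the first claim about $Z$ and $\beta(t)=2/(1+t)$ for the second.
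\end{proof}

\section{Convexifying Uncertainty Sets via Minkowski Sums}

\subsection{Convex Sets of Means}

We begin with a criterion for a set to contain a large convex set. The idea of splitting a measure by softmax weights, which keeps every component log-concave, is due to \cite{HST26}.

\begin{lemma}\label{lem:criterion}
Let $\mu$ be log-concave, $M\subseteq\R^N$ and $p\in(0,1)$. Consider finite mixtures $\mu=\sum_j\pi_j\nu_j$ in which all functions $d\nu_j/d\mu$ are log-concave. Suppose that in each of them the components with mean outside $M$ have total weight at most $p$. Then the closure $\overline M$ contains an open convex set $K$ with $\mu(K)\ge1-p$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the interior of the support of $\mu$. If $\Omega\subseteq\overline M$, take $K=\Omega$. Otherwise let $x_1,x_2,\dots$ be dense in $\Omega\setminus\overline M$. For $n\ge1$ and $Y\sim\mu$ consider
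\[
\Phi(v_1,\dots,v_n):=\E\log\Big(1+\sum_{j=1}^n e^{\,n+v_j^\top(Y-x_j)}\Big).
\]
We have $\Phi\ge\E(v_j^\top(Y-x_j))_+$ for each $j$. Since $x_j\in\Omega$, this is at least a positive multiple of $|v_j|$. Hence $\Phi$ has a minimizer. For this minimizer put
\[
w_0(y):=\Big(1+\sum_{j=1}^n e^{\,n+v_j^\top(y-x_j)}\Big)^{-1},\qquad w_j(y):=e^{\,n+v_j^\top(y-x_j)}\,w_0(y).
\]
These functions are log-concave and sum to one, so they split $\mu$ into a mixture of the required kind. The optimality condition reads $\E[w_j(Y)(Y-x_j)]=0$. Thus component $j\ge1$ has mean $x_j\notin M$, and the assumption gives $\E[1-w_0(Y)]\le p$.

The open polyhedron $K_n:=\{y:v_j^\top(y-x_j)<0\text{ for all }j\le n\}$ contains none of $x_1,\dots,x_n$. Outside $K_n$ we have $1-w_0\ge1/(1+e^{-n})$, so $\mu(K_n)\ge1-p(1+e^{-n})$.

By Blaschke's selection theorem, a subsequence of the $\overline{K_n}$ converges locally to a closed convex set $K_\infty$. Along it, the indicator functions of $K_n$ converge to that of $K_\infty$ off the null set $\partial K_\infty$. Hence $K:=\Omega\cap\operatorname{int}K_\infty$ has measure at least $1-p$ and contains no $x_j$. Since $K$ is open, it is contained in $\overline M$.
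\end{proof}

\begin{corollary}[Gaussian case, \cite{HST26}]\label{cor:gauss}
If $\Prob(G\in S)>0.95$, then $S^{+3}$ contains the unit ball of a norm with $\E\|G\|\le4$.
\end{corollary}
\begin{proof}
Pass to a compact subset $S$ of probability at least $0.95$. In a mixture as in Lemma~\ref{lem:criterion}, every component of the Gaussian measure is $1$-uniformly log-concave. Draw a component according to its weight, let $X$ be its mean, and draw $G$ from it. Lemma~\ref{lem:maurey}, applied conditionally on the component, gives $X-G=G_1+G_2$. Hence $\Prob(X\notin S^{+3})\le0.15$. So the compact set $S^{+3}$ contains an open convex set $K$ of probability at least $0.85$. The set $K\cap-K$ has probability at least $0.7$, and (F2) applies to its norm.
\end{proof}

Next we show that a log-concave distribution can be restricted to $U$ without moving its mean.

\begin{lemma}\label{lem:recenter}
Let $Y$ be log-concave with mean $x$ and $\Prob(Y\in U)\ge\rho+\eta$. Then there is a random vector $Y'$ with values in $U$ and mean $x$ such that $\eta(Y'-x)\cx Y-x$.
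\end{lemma}
\begin{proof}
Let $\nu$ be the law of $Y$, and consider the probability measures $\nu'\le\nu/\eta$ concentrated on $U$. Their means form a convex set, which is compact by weak$^*$ compactness of the densities in $L^\infty(\nu)$. By (F1), every closed halfspace containing $x$ meets $U$ in measure at least $\eta$. Conditioning on the intersection shows that this halfspace contains one of the means. By separation, some $\nu'$ has mean $x$.

Write $\nu=\eta\nu'+(1-\eta)\nu''$. Then $\nu''$ also has mean $x$. For $Y'\sim\nu'$ and convex $\varphi$,
\[
\E\varphi(Y-x)\ge\eta\,\E\varphi(Y'-x)+(1-\eta)\varphi(0)\ge\E\varphi(\eta(Y'-x)).\qedhere
\]
\end{proof}

\subsection{Approximation at a Single Scale}

From now on let
\[
\tau:=\frac1{C_0\log^2N}
\]
for a sufficiently large absolute constant $C_0$. In particular $\tau\le\eta^2/100$. Parts (i)--(iii) of the next lemma are standard localization estimates; see \cite{KL25,BK25}. Part (iv) is what allows us to apply Corollary~\ref{cor:gauss}.

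\begin{lemma}\label{lem:short}
Let $\nu$ be isotropic and log-concave, and let $\zeta$ be the first time at which $\|\Gamma_t-I\|_\op\ge1/10$.
\begin{enumerate}[(i)]
\item $\Prob(\zeta\le\tau)\le\tau^2$.
\item For every $U$, with probability at least $0.98$ we have $\zeta>\tau$ and $\nu_\tau(U)\ge\nu(U)-\eta$.
\item $\E\Gamma_\tau\preceq(1-\tau/2)I$.
\item Two copies of the localization can be coupled with a standard Gaussian vector $G$ so that $a_\tau+a_\tau'=\sqrt{2\tau}\,G$ whenever $\zeta,\zeta'>\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Part (i):} Fix $\nu_t$ with $t\le\zeta$, and let $Z$ be a centered sample from it. For a unit vector $v$ put $A:=\E[(v^\top Z)ZZ^\top]$. Then
\[
\sum_k|H_{k,t}v|^2=\|A\|_F^2=\operatorname{Cov}(v^\top Z,\,Z^\top AZ)\le C\sqrt{\log N}\,\|A\|_F
\]
by the Cauchy--Schwarz inequality and (F4). Hence $\sum_kH_{k,t}^2\preceq\sigma^2I$ with $\sigma^2=C\log N$.

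Let $L_t$ be the martingale part of $\Gamma_{t\wedge\zeta}-I$. The second derivative of $\tr\exp$ at $L$ in direction $H$ is at most $\tr(e^LH^2)$. By It\^o's formula, $e^{-\lambda^2\sigma^2t/2}\tr e^{\lambda L_t}$ is therefore a supermartingale for each $\lambda\in\R$. The maximal inequality gives
\[
\Prob\Big(\sup_{t\le\tau}\|L_t\|_\op\ge\tfrac1{20}\Big)\le2N\exp\Big(-\frac1{800\sigma^2\tau}\Big)\le\tau^2
\]
for large $C_0$. The drift up to time $\tau\wedge\zeta$ has norm at most $1.21\tau<1/20$, which proves (i).

\textit{Part (ii):} By \eqref{eq:loc}, the quadratic variation of $\nu_t(U)$ grows at rate at most $\|\Gamma_t\|_\op/4$. Thus $\E(\nu_{\tau\wedge\zeta}(U)-\nu(U))^2\le\tau$, and the event fails with probability at most $\tau^2+\tau/\eta^2\le0.02$.

\textit{Part (iii):} We have $\E\Gamma_\tau=I-\E a_\tau a_\tau^\top=I-\int_0^\tau\E\Gamma_t^2\,dt$. By (i), $\E\Gamma_t^2\succeq0.81(1-\tau^2)I\succeq I/2$.

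\textit{Part (iv):} Drive the first copy by $B$ and the second by
\[
dB'_t=Q_t^\top dB_t+(I-Q_t^\top Q_t)^{1/2}d\tilde B_t,\qquad
Q_t:=\Gamma_t^{-1}\Big(I-\frac{\Gamma_t^2+\Gamma_t'^{\,2}}2\Big)\Gamma_t'^{-1},
\]
where $\tilde B$ is an independent Brownian motion. After time $\zeta\wedge\zeta'$ set $Q_t=0$. Before that time $\|Q_t\|_\op\le0.21/0.81<1/2$, so the coefficients are smooth in $(\theta_t,\theta'_t)$ and the system has a solution. By L\'evy's characterization $B'$ is a Brownian motion, so both copies have the correct law. Up to time $\zeta\wedge\zeta'$, the quadratic variation of $a_t+a'_t$ grows at rate
\[
\Gamma_t^2+\Gamma_t'^{\,2}+\Gamma_tQ_t\Gamma'_t+\Gamma'_tQ_t^\top\Gamma_t=2I .
\]
Continuing this martingale by $\sqrt2\,dB_t$ afterwards gives $\sqrt2$ times a Brownian motion. Its value at time $\tau$ defines $\sqrt{2\tau}\,G$.
\end{proof}

This yields a known comparison with the Gaussian distribution. The upper bound is due to Eldan and Lehec \cite{EL14}, and the lower bound to Bizeul and Klartag \cite{BK25}.

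\begin{corollary}\label{cor:compare}
For every norm and every centered log-concave $Z$ with covariance $\Sigma$,
\[
\frac{\sqrt\tau}{32}\,\E\|\Sigma^{1/2}G\|\le\E\|Z\|\le\frac{32}{\sqrt\tau}\,\E\|\Sigma^{1/2}G\| .
\]
\end{corollary}
\begin{proof}
Assume $\Sigma=I$, and generate $Z$ by sampling from $\nu_\tau$. On the event $\zeta>\tau$ we have $\|Z\|\le\|a_{\tau\wedge\zeta}\|+\|Z-a_\tau\|$. By Lemma~\ref{lem:maurey}, the right side has mean at most $2\tau^{-1/2}\E\|G\|$. So $\|Z\|\le8\tau^{-1/2}\E\|G\|$ with probability at least $2/3$, and (F2) gives the upper bound.

Jensen's inequality gives $\E\|a_\tau\|\le\E\|Z\|$. By Lemma~\ref{lem:short}(iv), we then have $\sqrt{2\tau}\|G\|\le8\E\|Z\|$ with probability at least $2/3$. Apply (F2) to $G$.
\end{proof}

We now approximate a target by a sum of points of $U$. The range of admissible targets grows linearly in the number of summands, while the error grows like its square root.

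\begin{lemma}\label{lem:scale}
Let $\nu$ be log-concave with mean $b$ and covariance $\Sigma$, and let $\nu(U)\ge\rho+2\eta$. There is a norm $\|\cdot\|_\nu$ with $\E\|\Sigma^{1/2}G\|_\nu=1$ and the following property. For every integer $k\ge1$ and every $x$ with $\|x\|_\nu\le k\sqrt\tau/4$, there is a random vector $S$ with values in $U^{+6k}$ such that
\[
S-6kb-x\ \cx\ \frac1\eta\sqrt{\frac{6k}\tau}\;\Sigma^{1/2}G .
\]
\end{lemma}
\begin{proof}
After an affine transformation $\nu$ is isotropic. Consider the $\sigma$-compact set
\[
M:=\{a(\tau,\theta):\theta\in\R^N,\ \nu_{\tau,\theta}(U)\ge\rho+\eta\}.
\]
Parts (ii) and (iv) of Lemma~\ref{lem:short} give $\Prob(\sqrt{2\tau}\,G\in M+M)\ge0.96$. By Corollary~\ref{cor:gauss}, the set $(2\tau)^{-1/2}M^{+6}$ contains the unit ball of a norm with $\E\|G\|\le4$. Put $\|\cdot\|_\nu:=\|\cdot\|/\E\|G\|$. If $\|x\|_\nu\le k\sqrt\tau/4$, then $\|x\|\le k\sqrt\tau$, so
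\[
x=k(x_1+\dots+x_6)\quad\text{with }x_1,\dots,x_6\in M.
\]
Each $x_i$ is the mean of a $\tau$-uniformly log-concave measure that gives $U$ mass at least $\rho+\eta$. By Lemmas~\ref{lem:recenter} and~\ref{lem:maurey}, there is a random vector $Y_i'\in U$ with $Y'_i-x_i\cx G/(\eta\sqrt\tau)$. Let $S$ be the sum of $k$ copies of each $Y_i'$, all independent.
\end{proof}

\subsection{Exact Sums and Averages}

To remove the error in Lemma~\ref{lem:scale}, we construct measures of slowly decreasing size, all of which give $U$ a large mass.

\begin{lemma}\label{lem:chain}
Let $\mu$ be isotropic and log-concave with $\mu(U)\ge\rho+3\eta$, and let $J:=\lceil20\tau^{-1}\log(N/\tau)\rceil$. There are log-concave measures $\mu_0=\mu,\mu_1,\dots,\mu_J$ with covariances $\Sigma_j$ such that
\[
\mu_j(U)\ge\rho+2\eta\quad(j\le J),\qquad\Sigma_{j+1}\succeq\tfrac12\Sigma_j\quad(j<J),\qquad\tr\Sigma_J\le(\tau/N)^8 .
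\]
\end{lemma}
\begin{proof}
We choose the sequence at random. Given $\mu_j$, map it to isotropic position, localize for time $\tau$, and map back to obtain $\mu_{j+1}$. Then $\mu_j(U)$ is a martingale with values in $[0,1]$. Let $p$ be the probability that it stays at least $\rho+2\eta$ up to step $J$. Optional stopping gives $\rho+3\eta\le p+\rho+2\eta$, so $p\ge\eta$.

By Lemma~\ref{lem:short}(i), the second condition fails with probability at most $J\tau^2$. By Lemma~\ref{lem:short}(iii), $\E\tr\Sigma_J\le Ne^{-\tau J/2}\le N(\tau/N)^{10}$, so the third fails with probability at most $\tau^2$. For large $C_0$ we have $(J+1)\tau^2<\eta$. Hence all conditions hold with positive probability.
\end{proof}

The last, very small error is absorbed by a quantitative form of Steinhaus' theorem.

\begin{lemma}\label{lem:ball}
If $\mu$ is isotropic and log-concave and $\mu(U)\ge\rho$, then $U+U$ contains a Euclidean ball of radius $1/(4000N^2)$.
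\end{lemma}
\begin{proof}
Let $f$ be the upper semicontinuous density of $\mu$, with maximum at $y_0$. Consider the convex set $F:=\{f\ge e^{-6N}f(y_0)\}$. Outside $F$,
\[
f(y)\le e^{-3N}\sqrt{f(y)f(y_0)}\le e^{-3N}f\big((y+y_0)/2\big),
\]
so $\mu(\R^N\setminus F)\le(2e^{-3})^N\le0.1$. By (F1), every closed halfspace meeting the ball $\{|w|\le1/4\}$ has mass at least $1/e-1/4>0.1$. Hence $F$ contains this ball.

Let $s:=1/(100N)$ and $|w|\le1/4$. Log-concavity gives $f((1-s)y+sw)\ge e^{-6Ns}f(y)$. For $Y\sim\mu$, the density of $(1-s)Y+sw$ is therefore at most $(1-s)^{-N}e^{6Ns}f\le e^{0.08}f$. This vector misses $U$ with probability at most $e^{0.08}/e<0.4$. Averaging over $w$ and then fixing $Y$, we find a ball $A$ of radius $s/4$ of which $U$ fills at least a fraction $0.6$. Let $z$ be its center.

If $|v|\le s/(40N)$, both $U\cap A$ and $2z+v-(U\cap A)$ lie in the ball around $z$ of radius $(1+\frac1{10N})s/4$. That ball has volume less than $1.2\operatorname{vol}(A)$. So the two sets intersect, and $2z+v\in U+U$.
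\end{proof}

These lemmas combine to give our main result.

\begin{theorem}\label{thm:sums}
Let $Y\sim\mu$ be centered and log-concave in $\R^N$, and let $\mu(U)\ge2/3$. There is a norm with $\E\|Y\|=1$ such that for every integer $q\ge C\log^9N$,
\[
\Big\{y:\|y\|\le\frac q{C\log^2N}\Big\}\subseteq U^{+q}.
\]
\end{theorem}
\begin{proof}
After a linear transformation $\mu$ is isotropic. Let $\|\cdot\|_0$ be the norm that Lemma~\ref{lem:scale} assigns to $\mu$ and $U$. Put
\[
R:=\frac{32}{\eta\sqrt\tau},\qquad U':=\{c\in U:\|c\|_0\le R\}.
\]
Corollary~\ref{cor:compare} and Markov's inequality give $\mu(U')\ge\rho+3\eta$. Apply Lemmas~\ref{lem:chain} and~\ref{lem:ball} to $U'$. We obtain measures $\mu_j$ with means $b_j$, where $b_0=0$, and a ball in $U'+U'$ with center $z_*$. Then $\|z_*\|_0\le2R$. Also $\|b_j\|_0\le R$, because $b_j$ is the mean of a vector in $U'$ by Lemma~\ref{lem:recenter}. For $j\ge1$, let $\|\cdot\|_j$ be the norm that Lemma~\ref{lem:scale} assigns to $\mu_j$ and $U$.

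\textit{The schedule.} Set
\[
n:=\lceil7000/(\eta\tau)^2\rceil,\qquad q_1:=6nJ+2=O(\log^7N).
\]
Let $r$ be the largest integer with $6n(2^{r+1}-1)+q_1\le q$. Since $q$ is much larger than $q_1$, we have $r\ge1$ and $2^rn\ge q/48$. We can then write
\begin{equation}\label{eq:count}
q=6k_*+6n(2^r-1)+6nJ+2+p
\end{equation}
with integers $2^rn\le k_*\le3\cdot2^rn$ and $0\le p\le5$. We perform one step for each pair $(j,k)$ in the list
\[
(0,k_*),\ (0,2^{r-1}n),\ \dots,\ (0,2n),\ (0,n),\ (1,n),\ (2,n),\ \dots,\ (J,n).
\]
Consecutive pairs $(j,k)$ and $(j',k')$ satisfy $k'\ge k/6$ and $\Sigma_j\preceq2\Sigma_{j'}$.

\textit{The initial residual.} Fix $u\in U'$ and put $z:=6n\sum_{j=1}^Jb_j+z_*+pu$. Since $q_1/\tau=O(\log^9N)$, the assumption on $q$ ensures
\[
\|z\|_0\le(q_1+5)R\le q\sqrt\tau/400 .
\]
Let $y$ be any point with $\|y\|_0\le q\sqrt\tau/400$, and start with the residual $x:=y-z$. We maintain the invariant
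\begin{equation}\label{eq:inv}
\|x\|_j\le k\sqrt\tau/4\quad\text{before step }(j,k).
\end{equation}
It holds initially because $k_*\ge q/48$.

\textit{One step.} By \eqref{eq:inv}, Lemma~\ref{lem:scale} applies to $\mu_j$, $k$ and $x$. It gives a random $S\in U^{+6k}$, and we set $x':=x-(S-6kb_j)$. Suppose that the next step is $(j',k')$. From $\Sigma_j\preceq2\Sigma_{j'}$ we get $\E\|\Sigma_j^{1/2}G\|_{j'}\le\sqrt2$. Since $k\ge n$,
\[
\E\|x'\|_{j'}\le\frac1\eta\sqrt{\frac{12k}\tau}\le\frac{k\sqrt\tau}{24}\le\frac{k'\sqrt\tau}4 .
\]
We fix a realization of $S$ for which $x'$ satisfies \eqref{eq:inv}, and continue with $x'$. In the last step we use the Euclidean norm instead:
\[
\E|x'|\le\frac1\eta\sqrt{\frac{6n}\tau}\,\sqrt{\tr\Sigma_J}\le\frac{210\,\tau^{5/2}}{\eta^2N^4}\le\frac1{4000N^2}.
\]
So the final residual $x_{\mathrm{end}}$ can be chosen with $z_*+x_{\mathrm{end}}\in U+U$.

\textit{Conclusion.} Summing over all steps, the means $b_j$ cancel against those in $z$. This leaves
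\[
y=\sum_{\text{steps}}S+(z_*+x_{\mathrm{end}})+pu ,
\]
which by \eqref{eq:count} is a sum of exactly $q$ points of $U$. Finally, put $\|\cdot\|:=\|\cdot\|_0/\E\|Y\|_0$. Since $\E\|Y\|_0\le32/\sqrt\tau$, every $y$ with $\|y\|\le q\tau/12800$ is covered.
\end{proof}

Note that a smaller choice of $\eta$ proves the theorem for any fixed coverage above $1-1/e$, with constants depending on it. This threshold is exact. If $c_1+1$ is standard exponential, the halfspace $\{c_1\le0\}$ has coverage $1-1/e$ and is closed under addition.

For averages in place of sums, the loss in size can be made arbitrarily small.

\begin{theorem}\label{thm:averages}
Let $\mu$ be centered and log-concave in $\R^N$, and let $\mu(U)\ge1-\eps$ with $0<\eps\le1/12$. There is a convex set $K$ with $\mu(K)\ge1-4\eps$ such that for all $\gamma\in(0,1)$ and all integers $q\ge C(\gamma\eps)^{-2}\log^9N$,
\[
(1-\gamma)K\subseteq\frac1q\,U^{+q}.
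\]
\end{theorem}
\begin{proof}
Take the norm of Theorem~\ref{thm:sums}. Let $M$ be the set of means $x$ of log-concave measures $\nu$ with
\[
\nu(U)\ge2/3\qquad\text{and}\qquad\int\|y-x\|\,\nu(dy)\le2/\eps .
\]
In any mixture representing $\mu$, the mass outside $U$ averages to at most $\eps$, and the integral averages to at most $2$. By Markov's inequality, the components violating one of the two conditions have weight at most $4\eps$. Lemma~\ref{lem:criterion} gives an open convex set $K\subseteq\overline M$ with $\mu(K)\ge1-4\eps$. By (F1) it contains $0$.

Let $x\in M$ with measure $\nu$, and let $Z_1,\dots,Z_k$ be independent centered samples from $\nu$. The vectors $Z_1$ and $k^{-1/2}\sum_iZ_i$ are log-concave and have the same covariance. Applying Corollary~\ref{cor:compare} to both gives
\[
\E\Big\|\sum_{i=1}^kZ_i\Big\|\le\frac{C\sqrt k}{\tau}\,\E\|Z_1\|\le\frac{C\sqrt k}{\eps\tau}.
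\]
By Lemma~\ref{lem:recenter}, there is therefore a point $S\in U^{+k}$ with $\|kx-S\|\le C\sqrt k/(\eps\tau)$. After increasing $C$, the same holds for all $x\in\overline M$.

Now take $k':=\lfloor\gamma q\rfloor$ and $k:=q-k'$. The assumption on $q$ gives $k'\ge C\log^9N$ and $k'\ge C\sqrt k/(\eps\tau^2)$ with constants as large as we need. By Theorem~\ref{thm:sums}, $kx-S\in U^{+k'}$. Hence $kK\subseteq U^{+q}$. The claim follows since $k\ge(1-\gamma)q$ and $0\in K$.
\end{proof}

\section{The Gain from Non-Convexity}

\subsection{Results for Constraint Uncertainty}

We first show that one convex set can replace $U$ in all additive problems.

\begin{theorem}\label{thm:rhs}
Let $\mu$ be log-concave in $\R^N$, let $\mu(U)\ge2/3$ and let $\eps\in(0,1)$. There is a convex set $K$ with $\mu(K)\ge1-\eps$ such that every additive problem \eqref{eq:rhs} satisfies
\[
V(K)\le C\big(\log^9N+\log^2N\,\log(1/\eps)\big)\,V(U).
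\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sums} after subtracting the mean $b$, and put
\[
K:=\{c:\|c-b\|\le3+6\log_2(1/\eps)\}.
\]
Markov's inequality and (F2) give $\mu(K)\ge1-\eps$. Moreover, $K-b\subseteq(U-b)^{+q}$ for an integer $q$ of the stated order.

Let $v>V(U)$, and let $x$ be a first-stage solution with worst-case cost less than $v$ on $U$. For $c\in K$ write $c-b=\sum_{i=1}^q(c^i-b)$ with $c^i\in U$. Choose a recourse $y^i$ for $c^i$ with total cost less than $v$. Then
\[
T(qx)+D\sum_iy^i\ \ge\ \sum_ih(c^i)\ =\ h(c)+(q-1)h(b)\ \ge\ h(c).
\]
Thus $qx\in\mathcal X$ has worst-case cost at most $qv$ on $K$.
\end{proof}

Note that $\conv(U\cap K)\subseteq K$. So although $\conv U$ can be arbitrarily expensive, the convex hull may be taken at polylogarithmic cost once a part of $U$ of probability at most $\eps$ has been removed. The theorem also applies to the simplest baseline in \cite{GK20}, the convex hull of the observations.

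\begin{corollary}
Fix an additive problem, and let $c^1,\dots,c^m$ be samples from a log-concave $\mu$. With probability at least $1-\delta$,
\[
V(\conv\{c^1,\dots,c^m\})\le C\big(\log^9N+\log^2N\,\log(m/\delta)\big)\inf_{\mu(U)\ge2/3}V(U).
\]
\end{corollary}
\begin{proof}
For any fixed $U$, the set $K$ of Theorem~\ref{thm:rhs} with $\eps=\delta/m$ contains all samples with probability at least $1-\delta$. Let $V(U)$ tend to the infimum.
\end{proof}

Additivity can be dropped if the recourse may be split over $q$ periods of equal length. Let $V_q$ be the value of \eqref{eq:rhs} with $\mathcal Y$ replaced by $\frac1q\mathcal Y^{+q}$.

\begin{corollary}
Let $\mu$ be log-concave with mean $b$, and let $\mu(U)\ge1-\eps$ with $0<\eps\le1/12$. There is a convex set $K$ with $\mu(K)\ge1-4\eps$ such that every problem \eqref{eq:rhs}, additive or not, satisfies
\[
V_q\big(\gamma b+(1-\gamma)K\big)\le V(U)
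\]
for all $\gamma\in(0,1)$ and $q\ge C(\gamma\eps)^{-2}\log^9N$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:averages}, each scenario in the contracted set is an average of $q$ scenarios in $U$. Keep the first-stage solution and average their recourse decisions.
\end{proof}

Some assumption on $\mu$ is needed in Theorem~\ref{thm:rhs}. Let $\mu$ be uniform on the union $U$ of two short intervals of radius $s$ around $\pm1$. Then \eqref{eq:dist} has value $s$ on $U$, and value $1/2$ on every convex set of coverage $2/3$. However, suppose that $\mu$ is a mixture of log-concave components, that $U$ covers each with probability at least $2/3$, and that $h$ is non-negative at each of their means. Then the same proof, with the same first-stage solution $qx$, gives a union of one convex set per component.

The next result shows that the factor in Theorem~\ref{thm:rhs} must grow with the dimension.

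\begin{theorem}\label{thm:lower}
There are centered log-concave measures $\mu$ on $\R^N$, additive problems, and zero sets $U$ of ReLU networks with $O(N)$ neurons, such that $\mu(U)\to1$ as $N\to\infty$ and $V(U)\le1$, while
\[
V(K)\ge\tfrac12\log N-4
\]
for every convex $K$ with $\mu(K)\ge2/3$.
\end{theorem}
\begin{proof}
Let the variables $c_i+1$ be independent and standard exponential, and put $\ell:=\frac12\log N$. Let $U$ be the zero set of
\[
\Big(1-\sum_i(c_i-\ell+1)_+\Big)_++\sum_i(-1-c_i)_++\sum_i(c_i-4\ell)_+ .
\]
It contains all $c\in[-1,4\ell]^N$ with $\max_ic_i\ge\ell$, so $\mu(U)\ge1-e^{-\sqrt N/e}-1/N$. Consider the problem without first stage and with recourse cost
\[
\min\big\{\1^\top y:\ y\in\Z_+^N,\ \ (\1^\top y)\1-\ell y\ge-c,\ \ 4\ell(\1^\top y)\1\ge c\big\}.
\]
Each $c\in U$ lies in $[-1,4\ell]^N$ and has a coordinate $c_i>\ell-1$. The $i$-th unit vector is then feasible, so $V(U)\le1$.

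Let $K$ be convex with $\mu(K)\ge2/3$. The set $K\cap\{c_1>0\}$ has probability at least $2/3-\rho>1/30$. Its barycenter $c^*$ lies in $K$ and has $c_1^*>0$. On an event of probability $p$, a standard exponential variable has conditional mean at most $1+\log(1/p)$. Hence $c^*_i\le\log30<4$ for all $i$. A feasible $y$ for $c^*$ is non-zero because $c_1^*>0$. For an index with $y_i\ge1$, the first constraint gives $\1^\top y\ge\ell-c_i^*\ge\ell-4$.
\end{proof}

Since $K\subseteq U^{+q}$ implies $V(K)\le q$ in this example, Theorem~\ref{thm:sums} also requires $\Omega(\log N)$ summands.

\subsection{Results for Objective Uncertainty}

For uncertain costs the recourse value is concave in the scenario, and non-convexity can be worth much more.

\begin{theorem}\label{thm:obj}
Let $0<\eps\le1/3$.
\begin{enumerate}[(i)]
\item Let $\mu$ be log-concave on $\R_+^N$ with mean $b$. The set $K:=\{c\ge0:\sum_ic_i/b_i\le N/\eps\}$ has coverage at least $1-\eps$, and $V^{\mathrm{obj}}(K)\le(2N/\eps)\,V^{\mathrm{obj}}(U)$ for every problem \eqref{eq:obj} and every $U$ with $\mu(U)\ge2/3$.
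\item Let $\mu$ be uniform on $[0,1]^N$ and $N\ge\log(1/\eps)$. There are a problem \eqref{eq:obj} and a zero set $U$ of a ReLU network with $O(N)$ neurons such that $\mu(U)\ge1-\eps$ and
\[
V^{\mathrm{obj}}(K)\ge\frac N{4\log(1/\eps)}\,V^{\mathrm{obj}}(U)
\]
for every convex $K$ with $\mu(K)>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part (i):} The coverage follows from Markov's inequality. Let $Y\sim\mu$. The function $F_i(t):=\Prob(Y_i\ge t)$ is log-concave with $F_i(0)=1$, so $F_i(kt)\le F_i(t)^k$ for integers $k\ge1$. Hence $b_i\le t\sum_{k\ge0}F_i(t)^k$, which gives $\Prob(Y_i<t)\le t/b_i$. Let $\lambda:=2N/\eps$ and $c\in K$. Then
\[
\Prob(Y_i<c_i/\lambda\text{ for some }i)\le\sum_i\frac{c_i}{\lambda b_i}\le\frac12 .
\]
So there is $u\in U$ with $c\le\lambda u$. The claim follows because all recourse vectors and first-stage costs are non-negative.

\textit{Part (ii):} Let the recourse choose one unit vector, at cost $\min_ic_i$. Put $a:=\log(1/\eps)/N$, and let $U$ be the zero set of
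\[
\Big(a-\sum_i(2a-c_i)_+\Big)_++\sum_i(-c_i)_++\sum_i(c_i-1)_+ .
\]
It contains every point of the cube with $\min_ic_i\le a$, so $\mu(U)\ge1-(1-a)^N\ge1-\eps$. Each point of $U$ has a coordinate below $2a$, so $V^{\mathrm{obj}}(U)\le2a$. A convex set $K$ of coverage above $1/2$ meets its reflection in the center of the cube, and therefore contains the center. Thus $V^{\mathrm{obj}}(K)\ge1/2$.
\end{proof}

\section{Conclusions}

We studied how much a two-stage problem can gain from a non-convex uncertainty set when the data is log-concave. The answer depends on where the uncertainty enters. For uncertain costs, the improvement anticipated in \cite{GK20} can be linear in the dimension. For uncertain right-hand sides and additive recourse it is unbounded, but at most polylogarithmic. The reason is that polylogarithmically many Minkowski additions turn any set of large log-concave measure into one that contains a large convex set.

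Several questions remain. We have not determined the exponent, which lies between $1$ and $9$; a dimension-free constant in (F4) lowers the upper bound to $5$. Our convex sets of high coverage are obtained by an existence proof and need not have a short description. Finally, the decomposition of a scenario uses all of its coordinates at once. An extension to more than two stages would require a decomposition that can be built while the scenario is being revealed.

\end{document}
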